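# The exchange rate between information and strength in Blotto games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much budget information is worth in two-player Colonel Blotto and General Lotto games with random common valuations. The number of battlefields, the finite prior, and the finite private signals $S,T$ of the two players are arbitrary. Let $J$ be a battlefield drawn in proportion to its value. We show that the logarithm of the budget factor gained from the signals, averaged over payoff levels, equals $I(J;S)-I(J;T)$ up to an error logarithmic in the amount of private information. In this sense one bit is worth a doubling of the budget. We find the sharp form of the error. We also compute the least information with which a weaker player can win. This threshold holds in all Lotto games, and in Blotto games where the opponent never expects one battlefield to hold more than a third of the value. Finally, for products of many independent copies of a game, we determine the budget needed for each payoff up to a constant factor, and up to a factor $1+o(1)$ under a generic non-lattice condition.

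## I. Introduction

A competitor who knows where the valuable targets are can make do with fewer resources. Paarporn, Chandan, Alizadeh and Marden [1] asked how many fewer. With one player fully informed and the other uninformed, they solved a two-battlefield Colonel Blotto game and a three-battlefield General Lotto game, both with symmetric valuations and a uniform prior. In the latter they computed the fraction of its budget that a player would trade for information. They left general priors and arbitrary information structures open.

Work on these games usually proceeds by constructing equilibria, which is difficult even under complete information [2], [3]; see the survey [4]. Equilibria are known for certain symmetric models with private valuations [5], for further Lotto games with one informed player [6], [7], and for all-pay auctions with monotone signals [8]. Information about the opponent's allocation is compared with strength in [9], [10]. We know of no earlier result that gives the rate of exchange for general valuations and two-sided information.

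In this paper we find that rate without solving for equilibria. It is a difference of two mutual informations, up to a logarithmic error that we bound sharply (Theorems 1 and 2). We then find the least information that can overturn a given budget deficit, with a restriction on large battlefields in the Blotto case (Theorem 3). For large product games we identify the logarithmic term and, under a non-lattice condition, the constant term (Theorem 4).

Several ideas come from information theory. Kelly [11] showed that side information raises the growth rate of proportional betting by a mutual information; see also [12], and [13] for two differently informed gamblers. Bell and Cover [14] showed that a randomly scaled log-optimal portfolio is optimal in a contest between equally informed investors. Our basic strategies have this form. Our payoff bound resembles the hypothesis-testing converse of [15], and its entropy form rests on an identity from channel simulation [16, Lemma IV.1]. Terms of order $\log k$ that depend on a degeneracy condition are familiar in coding [17], [18]. The additional difficulty here is that both players optimize, each against the other's private information.

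## II. Model

Players $A$ and $B$ simultaneously choose allocations $x,y\in\mathbb R^n_+$. Battlefield $j$ is worth $v^j\ge0$ to both. It goes to the player with the larger allocation and is split at a tie. Only the ratio of the budgets matters, so we give $A$ the budget $\gamma>0$ and $B$ the budget $1$.

### A. The Colonel Blotto game

A strategy for $A$ is a distribution on allocations with $\sum_jx_j\le\gamma$ almost surely, and similarly for $B$.

### B. The General Lotto game

Here the requirement is only $\mathbb E\sum_jx_j\le\gamma$, and similarly for $B$. Every Blotto strategy is therefore a Lotto strategy. Extra forces never hurt, so both rules are equivalent to the equality constraints of [1].

## III. Blotto and Lotto games with private information

A state $\omega$ and signals $s,t$ are drawn from a commonly known law $p$ on a finite set. The valuations are $v^j(\omega)$, normalized so that the expected total is $1$. Player $A$ observes $s$ and player $B$ observes $t$. Each must obey its budget rule for every value of its signal.

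Let $(J,S,T)$ have the *value-weighted law*
$$P(j,s,t)=\sum_\omega p(\omega,s,t)\,v^j(\omega).$$
Then $P(j|s)$ is battlefield $j$'s fraction of the total expected value given $s$. Draw $x$ and $y$ independently from the strategies prescribed for $S$ and $T$. The expected value won by $A$, its *share*, is $P(x_J>y_J)+\frac12P(x_J=y_J)$. The payoff in [1] is twice the share minus one.

Let $w(\gamma)$ and $\overline w(\gamma)$ be the sup-inf and the inf-sup of the share. Both are nondecreasing. The next lemma shows that they agree for all but countably many $\gamma$.

**Lemma 1.** *In both games, $w(\gamma)\le\overline w(\gamma)\le w(\gamma')$ whenever $\gamma<\gamma'$.*

*Proof.* Let $\epsilon=(\gamma'-\gamma)/n$, and take a continuous $\phi$ with $\mathbf 1\{u\ge0\}\le\phi(u)\le\mathbf 1\{u>-\epsilon\}$. The strategy sets are convex and weakly compact. By the minimax theorem, the game with budget $\gamma$ and payoff $\mathbb E\phi(x_J-y_J)$ has a value, and this value is at least $\overline w(\gamma)$. Player $A$ secures it in the true game by adding $\epsilon$ to every battlefield. ∎

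For $a\in(0,1)$, let $\gamma(a)=\inf\{\gamma:w(\gamma)\ge a\}$ be the budget needed for share $a$. Let $\gamma_0(a)$ be the same quantity when both signals are removed. The *exchange rate* is
$$\rho=\int_0^1\log\frac{\gamma_0(a)}{\gamma(a)}\,da .$$
Thus $e^\rho$ is the geometric mean, over payoff levels, of the factor by which the signals multiply $A$'s strength. Logarithms are natural. Integrability of $\log\gamma(a)$ is shown in Section VI.

By Lemma 1, exchanging the players replaces $\gamma(a)$ by $1/\gamma(1-a)$ for almost every $a$. The game without signals is symmetric, so $\int_0^1\log\gamma_0=0$ and
$$\rho=-\int_0^1\log\gamma(a)\,da. \tag{1}$$

Define $A$'s *advantage* and its mean by
$$Z=\log\frac{P(J|S)}{P(J|T)},\qquad \Delta=\mathbb EZ=I(J;S)-I(J;T),$$
where $I$ is mutual information under $P$. For any strategies, put $\xi=x_J/P(J|S)$ and $\eta=y_J/P(J|T)$. Under either budget rule,
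$$\mathbb E[\xi|S]\le\gamma,\qquad \mathbb E[\eta|T]\le1,\qquad \operatorname{sgn}(x_J-y_J)=\operatorname{sgn}(\xi e^Z-\eta). \tag{2}$$
Given $(J,T)$, the variable $\eta$ is independent of $S$.

## IV. Results on the exchange rate

### A. Main result: information measured in units of strength

Let $\mathcal E$ be an exponential variable of mean one, independent of $Z$, and let $h$ denote differential entropy. Call a finitely supported law $\nu$ on $\mathbb R$ *rational* if every $\nu(z)e^{-z}$ is rational. Any finitely supported law becomes rational after an arbitrarily small displacement of its atoms.

**Theorem 1.** *In every General Lotto game,*
$$1-h(Z+\mathcal E)\le\rho-\Delta\le h(Z-\mathcal E)-1. \tag{3}$$
*In every Colonel Blotto game,*
$$-h(Z+\mathcal E)\le\rho-\Delta\le h(Z-\mathcal E). \tag{4}$$
*In particular, in the Lotto game*
$$|\rho-\Delta|\le\log\big(5+2I(J;S|T)+2I(J;T|S)\big), \tag{5}$$
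*and the same holds in the Blotto game with $1$ added to the right side.*

*For every rational $\nu$, the upper bound in (3) is attained by a game with $Z\sim\nu$. The upper bound in (4) is approached by games in which the law of $Z$ is a translate of $\nu$. The lower bounds are sharp in the same sense, with $-Z$ in place of $Z$.*

The main term $\Delta$ depends only on what each signal separately says about the location of value. What the players know about each other's signals affects only the error. The logarithm in (5) is tight up to an additive constant, even when $B$ is uninformed (Section VI-C).

Theorem 1 applies to the purchase problem of [1] for all priors and valuations.

**Corollary 1.** *Consider a Lotto game with $B$ uninformed. Let $C(a)$ be the largest fraction of its budget that an uninformed $A$ with share $a$ would pay for the signal $S$. The geometric mean of $1-C(a)$ over $a\in(0,1)$ is within a factor $5+2I(J;S)$ of $e^{-I(J;S)}$.*

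*Proof.* We have $1-C(a)=\gamma(a)/\gamma_0(a)$. Apply (5) with $T$ constant. ∎

### B. Payoff bounds at each budget

Theorem 1 comes from a bound at each budget ratio. For $u\ge0$, define
$$\beta(u)=\max\{\mathbb E\phi:\ 0\le\phi\le1,\ \mathbb E[\phi e^{-Z}]\le u\},\qquad \bar\beta(\gamma)=\frac1\gamma\int_0^\gamma\beta(u)\,du,$$
where $\phi$ ranges over random variables. The maximum is reached by taking the largest values of $Z$ first. So if $Z\sim\nu$, then $\beta$ is concave and piecewise linear, with $\beta(0)=0$. It has slope $e^z$ on an interval of length $\nu(z)e^{-z}$ for each atom $z$, and is then constant at $1$.

**Theorem 2.** *For all $\gamma>0$, we have $\overline w(\gamma)\le\beta(\gamma)$ in the Blotto game and $\overline w(\gamma)\le\bar\beta(\gamma)$ in the Lotto game. For every rational $\nu$, there is a Lotto game with $Z\sim\nu$ whose value is $\bar\beta(\gamma)$ for all $\gamma$.*

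Exchanging the players gives lower bounds. When $Z=0$, the two Lotto bounds meet at the classical value, which is $\gamma/2$ for $\gamma\le1$ and $1-1/(2\gamma)$ otherwise.

### C. The information needed to win

Say that $A$ *wins* if it can guarantee a share above $1/2$. For $0<\gamma<1$, put
$$R(\gamma)=\max_{\theta>0}\Big[\frac\theta2-\log\big(1+\gamma c(\theta)\big)\Big],\qquad c(\theta)=\frac{e^\theta-1}{\theta}-1 .$$

**Theorem 3.** *Let $0<\gamma<1$.*

*(a) If $I(J;S|T)\le R(\gamma)$, then $\overline w(\gamma)\le1/2$ in the Lotto game. The same holds in the Blotto game provided $P(j|t)\le1/3$ for all $j,t$.*

*(b) For every $R'>R(\gamma)$, there is a game with $B$ uninformed, all $P(j)\le1/3$, and $I(J;S)<R'$, in which $A$ wins under both budget rules.*

For example, the threshold for a player with half its opponent's budget is $R(1/2)=1-\log\frac{e^2+1}{4}$, about $0.37$ bits. The proof is in the Appendix.

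## V. Results on large games

The *$k$-fold product* of a game has $k$ independent copies of $(\omega,s,t)$, and each player sees its own $k$ signals. A battlefield is a list of attributes $(j_1,\dots,j_k)$ and is worth $\prod_iv^{j_i}(\omega_i)$. The value-weighted law is $P^{\otimes k}$. Let $\gamma_k(a)$ be the budget needed for share $a$ in this game.

In the base game, put $\sigma^2=\operatorname{Var}Z$ and $\kappa=\mathbb E(Z-\Delta)^3$. For $F\in\{S,JS,T,JT\}$, where $JS$ stands for $(J,S)$, put
$$\sigma_F^2=\mathbb E\operatorname{Var}(Z|F).$$
Let $\chi_A=\mathbf 1\{\sigma_{JS}=0<\sigma_S\}$ and $\chi_B=\mathbf 1\{\sigma_{JT}=0<\sigma_T\}$. Thus $\chi_A=1$ when $A$ knows its advantage on each battlefield and the advantage varies across battlefields.

Call the game *non-lattice* if, for both $F=JS$ and $F=JT$ and every $\tau\ne0$, we have $|\mathbb E[e^{i\tau Z}|F]|<1$ with positive probability. This holds for Lebesgue-almost every $P$ when $J,S,T$ each take at least two values. Indeed, for $F=JS$ it suffices that $P$ has full support and that the numbers $\log(P(j|t)/P(j|t'))$, $j=1,2$, have an irrational ratio for some $t\ne t'$. The case $F=JT$ is symmetric.

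**Theorem 4.** *Suppose $\sigma>0$. Fix $a\in(0,1)$ and let $\zeta=\Phi^{-1}(1-a)$, where $\Phi$ is the standard normal distribution function. The following hold as $k\to\infty$, in both the Blotto and the Lotto game.*

*(a) For every such base game,*
$$\log\frac1{\gamma_k(a)}=k\Delta+\sigma\zeta\sqrt k+\frac{\chi_A-\chi_B}{2}\log k+O(1).$$

*(b) If the base game is non-lattice,*
$$\log\frac1{\gamma_k(a)}=k\Delta+\sigma\zeta\sqrt k+\log\frac{\sigma_S\,\sigma_{JT}}{\sigma_{JS}\,\sigma_T}+\frac{\zeta^2-1}{2\sigma^2}\Big(\frac\kappa3+\sigma_S^2-\sigma_{JS}^2-\sigma_T^2+\sigma_{JT}^2\Big)+o(1).$$

Products of the games in [1] have $(\chi_A,\chi_B)=(1,0)$. If a single, non-uniformly drawn battlefield has value and only $A$ knows which, then $(\chi_A,\chi_B)=(0,1)$. In that case the Blotto game reduces to fixed-length source coding, and (a) agrees with [17].

The strategies behind (b) are deterministic. A player allocates in proportion to a battlefield's posterior value, multiplied by an estimate of the likelihood that the contest there is close. The proof is in Section VII.

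## VI. Proof of Theorems 1 and 2

### A. The payoff bounds

In the Blotto game, let $B$ play $y_j=P(j|T)$. By (2), $A$ wins or ties only on the event $W=\{\xi e^Z\ge1\}$. Since $\mathbb E[e^{-Z};W]\le\mathbb E\xi\le\gamma$, we get $P(W)\le\beta(\gamma)$.

In the Lotto game, put $\delta=\beta(\gamma)-\bar\beta(\gamma)>0$. Let $B$ draw $U$ uniformly from $[0,\gamma]$ and play
$$y_j=P(j|T)\,\frac{\beta(\gamma)-\beta(U)}{\delta}.$$
The expected total is $1$. Fix a strategy of $A$, and set
$$W_u=\{\delta\xi e^Z\ge\beta(\gamma)-\beta(u)\},\qquad \mu(u)=\mathbb E[e^{-Z};W_u].$$
The share is at most $\gamma^{-1}\int_0^\gamma P(W_u)\,du$. By the definition and concavity of $\beta$, for almost every $u$,
$$P(W_u)\le\beta(\mu(u))\le\beta(u)+\beta'(u)\big(\mu(u)-u\big). \tag{6}$$
For each outcome, the set of $u\in[0,\gamma]$ at which $W_u$ occurs has $d\beta$-measure at most $\delta\xi e^Z$. Hence
$$\int_0^\gamma\beta'(u)\mu(u)\,du\le\delta\,\mathbb E\xi\le\delta\gamma=\int_0^\gamma u\beta'(u)\,du .$$
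Integrating (6) shows that the share is at most $\bar\beta(\gamma)$.

### B. The entropy bounds

Let $L$ have distribution function $\beta$, and let $V$ be independent and uniform on $[0,1]$. Then $L/V$ has distribution function $\bar\beta$. So $\gamma(a)$ is at least the $a$-quantile of $L$ in the Blotto game, and at least that of $L/V$ in the Lotto game. These bounds and their counterparts for $B$ show that $\log\gamma(a)$ is integrable. By (1),
$$\rho\le-\mathbb E\log L\quad\text{(Blotto)},\qquad \rho\le-\mathbb E\log L-1\quad\text{(Lotto)}.$$

We evaluate this as in [16]. For $r>0$ let $\ell(r)=\mathbb E[e^{-Z};e^Z\ge r]$, the length of the initial interval on which $\beta'\ge r$. Then $\int_0^\infty\ell=1$, and $Z-\mathcal E$ has density $z\mapsto e^z\ell(e^z)$. Therefore
$$h(Z-\mathcal E)=1-\Delta-\int_0^\infty\ell\log\ell,$$
$$-\mathbb E\log L=\int_0^\infty\!\!\int_0^{\ell(r)}(-\log u)\,du\,dr=1-\int_0^\infty\ell\log\ell .$$
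It follows that
$$-\mathbb E\log L=\Delta+h(Z-\mathcal E). \tag{7}$$
This gives the upper bounds in (3) and (4). Exchanging the players negates $\rho$ and $Z$, and gives the lower bounds.

For (5), write $Z=Z'-Z''$, where
$$Z'=\log\frac{P(J|S,T)}{P(J|T)},\qquad Z''=\log\frac{P(J|S,T)}{P(J|S)}.$$
We have $\mathbb EZ'=I(J;S|T)$ and $\mathbb Ee^{-Z'}\le1$. Since $\max(-z,0)\le e^{-z-1}$, this gives $\mathbb E|Z'|\le I(J;S|T)+2/e$. The same argument applies to $Z''$. The Laplace law maximizes entropy for a given absolute first moment, so
$$h(Z\pm\mathcal E)\le1+\log(2\mathbb E|Z|+2).$$
Now (5) and its Blotto version follow from $2+8/e<5$.

### C. Sharpness

Fix a rational $\nu$, with associated $\beta$ and $L$.

*Lotto.* Choose an integer $q\ge\sum_z\nu(z)e^{-z}$, and then $m$ such that each $m\nu(z)e^{-z}/q$ is an integer. Let $r_1\ge\dots\ge r_m$ contain that many entries equal to $qe^z/m$ for each $z$, followed by zeros. Then $\sum_ir_i=1$, and $\beta$ increases linearly by $r_i$ on the cell $C_i=[(i-1)q/m,\,iq/m]$.

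The battlefields are the pairs $(j,l)\in\mathbb Z_m\times\{1,\dots,q\}$. The signals are independent and uniform, with $S\in\mathbb Z_m$ and $T\in\{1,\dots,q\}$. Battlefield $(j,l)$ is worth $r_{j-S}\mathbf 1\{l=T\}$, with indices modulo $m$. On this battlefield $e^Z=mr_{j-S}/q$, so $Z\sim\nu$.

On battlefield $(j,l)$, let $A$ play
$$\frac{(\beta(\gamma)-\beta(U))_+}{m\delta},\qquad U\text{ uniform on }C_{j-S}. \tag{8}$$
For each $S$, the expected total is $\delta^{-1}\int_0^q(\beta(\gamma)-\beta(u))_+\,du=\gamma$. If $B$ places an amount $y$ on $(j,T)$, the expected value that it wins or ties there is
$$\frac1m\int\mathbf 1\{\beta(u)\ge\beta(\gamma)-m\delta y\}\,d\beta(u)\le\frac{1-\beta(\gamma)}m+\delta y .$$
Summing over $j$, player $B$ gets at most $1-\beta(\gamma)+\delta=1-\bar\beta(\gamma)$. The value is therefore $\bar\beta(\gamma)$ for every $\gamma$, and the upper bound in (3) is attained.

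When $q=1$, player $B$ is uninformed and we call the game *cyclic*. Every nonincreasing probability vector $r$ gives a cyclic game. The case $m=3$ recovers [1, Theorem 2], except that the factor $1-2/(3\gamma)$ in the last case of its arXiv version should be squared.

If $\nu$ is close to uniform on $\{1,\dots,M\}$, we may take $q=1$. Then $I(J;S)=M/2+O(1)$, and the density of $Z-\mathcal E$ is $O(1/M)$. So $\rho-\Delta\ge\log M-O(1)$, which matches (5).

*Blotto.* Choose an integer $K$ such that each $K\nu(z)e^{-z}$ is an integer. For each $z$ take that many battlefields, each of which is the only valuable one with probability $e^z/K$. Player $B$ observes the valuable battlefield and $A$ observes nothing. The law of the advantage is $\nu$ translated by $-\log K$.

For non-integer $\gamma$, player $A$ can capture the $\lfloor\gamma\rfloor$ likeliest battlefields. It can do no better when $B$ puts everything on the valuable one. So $w(\gamma)=\beta(\lfloor\gamma\rfloor/K)$, the distribution function of $\lceil KL\rceil$. Hence
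$$\rho-\Delta=-\mathbb E\log\frac{\lceil KL\rceil}K-\sum_zz\,\nu(z).$$
As $K\to\infty$, this tends to $h(Z-\mathcal E)$ by dominated convergence, (7), and the translation invariance of $h$. Exchanging the players shows that the lower bounds are sharp. ∎

## VII. Proof of Theorem 4

We construct deterministic strategies for $A$ that secure a share above $a$ against every Lotto strategy of $B$. This bounds $\log(1/\gamma_k(a))$ from below under both budget rules. Exchanging the players and replacing $a$ by $1-a$ negates both expansions, so the same argument gives the upper bounds.

Bold letters denote sequences of length $k$, and $Z^{(k)}=\sum_iZ_i$ is the advantage in the product game. Call $\mathbf F$ *typical* if its empirical frequencies are within $k^{-1/4}$ of their probabilities. By Hoeffding's inequality, this fails with probability $O(e^{-2\sqrt k})$.

Given $\mathbf F$, the $Z_i$ are independent and bounded. If $\sigma_F>0$, the Berry–Esseen theorem [19, Ch. XVI] gives, for large $k$ and typical $\mathbf F$,
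$$P\big(u\le Z^{(k)}\le u+l\,\big|\,\mathbf F\big)\le\frac{C(1+l)}{\sqrt k}\qquad(u\in\mathbb R,\ l\ge0). \tag{9}$$
The same bound holds without conditioning.

### A. Proof of part (a)

For a constant $M$, put $z=k\Delta+\sigma\zeta\sqrt k-M$ and $D=Z^{(k)}-z$. The constants $C$ below do not depend on $M$.

Let $\psi=1$ if $\chi_A=0$, and $\psi=e^{-D/2}\mathbf 1\{D\ge0\}$ if $\chi_A=1$. In both cases $\psi$ is a function of $(\mathbf J,\mathbf S)$. For typical $\mathbf S$, let $A$ play
$$x_{\mathbf j}=e^{-z}k^{\chi_B/2}P(\mathbf j|\mathbf S)\,\psi(\mathbf j,\mathbf S),$$
and otherwise let it play zero. The cost is at most $Ce^{-z}k^{(\chi_B-\chi_A)/2}$. When $\chi_A=1$, this follows by summing (9) over unit intervals with $F=S$.

Player $A$ takes battlefield $\mathbf J$ whenever $\mathbf S$ is typical, $D\ge0$, and $\eta<k^{\chi_B/2}e^{D/2}$. We claim that
$$P\big(D\ge0,\ \eta\ge k^{\chi_B/2}e^{D/2}\big)\le C/\sqrt k .$$
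There are three cases.

- If $\sigma_{JT}>0$, condition on $(\mathbf J,\mathbf T,\eta)$ and use (9). Apart from atypical sequences, the probability is at most $C\,\mathbb E(1+2\log^+\eta)/\sqrt k$, and $\mathbb E\log^+\eta\le1$.
- If $\chi_B=1$, the probability is at most $P(\eta\ge\sqrt k)\le1/\sqrt k$.
- If $\sigma_T=0$, then $D$ is a function of $\mathbf T$. By (2) and Markov's inequality given $\mathbf T$, the probability is at most $\mathbb E[e^{-D/2};D\ge0]\le C/\sqrt k$.

By Berry–Esseen, the share is at least $a+\big(M\Phi'(\zeta)/\sigma-C-o(1)\big)/\sqrt k$. Choosing $M$ large proves (a). ∎

### B. A local limit lemma

The following is a variant of the classical non-lattice local limit theorem, proved by the usual Fourier method [20, Ch. 10].

**Lemma 2.** *Let $(D_k,\sqrt k\,W_k)\in\mathbb R\times\mathbb R^2$ be a deterministic vector plus a sum of $k$ independent vectors. Suppose that:*

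- *each summand has one of finitely many fixed, finitely supported laws, whose frequencies have positive limits;*
- *for every $\tau\ne0$, the first coordinate $X$ of one of these laws satisfies $|\mathbb Ee^{i\tau X}|<1$;*
- *the mean of $(D_k/\sqrt k,W_k)$ converges.*

*Let $(N,W)$ be the Gaussian limit of $(D_k/\sqrt k,W_k)$, and let $f$ be the density of $N$ at $0$. Then, for bounded continuous $g_1,g_2$,*
$$\sqrt k\,\big[P(D_k\le g_2(W_k))-P(D_k\le g_1(W_k))\big]\to f\,\mathbb E[g_2(W)-g_1(W)\mid N=0].$$

*Proof.* The function $\Lambda(u)=(\sin^2u+\sin^2\pi u)/u^2$ is positive, continuous and integrable. For each $\alpha$ we can write $\Lambda(u)e^{i\alpha u}=\int\lambda_\alpha(\tau)e^{i\tau u}d\tau$, with $\lambda_\alpha$ continuous and compactly supported. So for $\theta\in\mathbb R^2$,
$$\sqrt k\,\mathbb E\big[\Lambda(D_k)e^{i\alpha D_k+i\theta\cdot W_k}\big]=\int\lambda_\alpha(\tau/\sqrt k)\,\mathbb Ee^{i\tau D_k/\sqrt k+i\theta\cdot W_k}\,d\tau. \tag{10}$$

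Let $\hat\mu_l$ be the characteristic functions of the given laws. Symmetrization and the inequality $2\sin^2(u+v)\ge\sin^2u-2\sin^2v$ give
$$1-|\hat\mu_l(\tau,\theta)|^2\ge\tfrac12\big(1-|\hat\mu_l(\tau,0)|^2\big)-C|\theta|^2.$$
By the second hypothesis, on each compact set we have $\sum_l(1-|\hat\mu_l(\tau,0)|^2)\ge c\tau^2$ for some $c>0$. For fixed $\alpha,\theta$, the integrand in (10) is therefore bounded by $C'e^{-c'\tau^2}$. By dominated convergence and Fourier inversion, (10) tends to
$$f\,\mathbb E[e^{i\theta\cdot W}|N=0]\int\Lambda(u)e^{i\alpha u}du .$$

By Lévy's continuity theorem, the law of $(D_k,W_k)$ weighted by $\sqrt k\,\Lambda(u)$ converges weakly to $f\Lambda(u)\,du\otimes\mathrm{Law}(W|N=0)$. To finish, integrate the function
$$\big(\mathbf 1\{u\le g_2(w)\}-\mathbf 1\{u\le g_1(w)\}\big)/\Lambda(u),$$
which is bounded and continuous almost everywhere for the limit measure. ∎

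### C. Proof of part (b)

*Step 1: Gaussian quantities.* Put $z=k\Delta+\sigma\zeta\sqrt k$, $D=Z^{(k)}-z$, and $M_F=\mathbb E[D|\mathbf F]/\sqrt k$. The variables $D/\sqrt k$ and $M_F$ converge jointly to Gaussians $N$ and $N_F$, all of mean $-\sigma\zeta$. By orthogonality of conditional expectations, $N_S$, $N_{JS}-N_S$ and $N-N_{JS}$ are independent. Their variances are $\sigma^2-\sigma_S^2$, $\sigma_S^2-\sigma_{JS}^2$ and $\sigma_{JS}^2$. The same holds with $T$ in place of $S$.

The non-lattice condition makes every $\sigma_F$ positive. Let $\varphi_F$ be the centered normal density of variance $\sigma_F^2$. Then $f_F=\varphi_F(N_F)$ is the density of $N$ at $0$ given $N_F$. We have $\mathbb E[f_{JS}|N_S]=f_S$ and $\mathbb Ef_F=f_0:=\Phi'(\zeta)/\sigma$.

Given $N=0$, the variable $N_F$ has mean $-\sigma_F^2\zeta/\sigma$ and variance $\sigma_F^2(1-\sigma_F^2/\sigma^2)$. Hence
$$\frac{\mathbb E[f_F\log f_F]}{f_0}=\mathbb E[\log f_F|N=0]=-\log(\sqrt{2\pi e}\,\sigma_F)-\frac{(\zeta^2-1)\sigma_F^2}{2\sigma^2}.$$
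It follows that
$$d_A:=\frac1{f_0}\mathbb E\Big[f_{JS}\log\frac{f_{JS}}{f_S}\Big]=\log\frac{\sigma_S}{\sigma_{JS}}+\frac{(\zeta^2-1)(\sigma_S^2-\sigma_{JS}^2)}{2\sigma^2}.$$
Define $d_B$ in the same way with $T$, and put $d_0=\kappa(\zeta^2-1)/(6\sigma^2)$. The constant in (b) is $d_0+d_A-d_B$.

The variable $Z$ is bounded and non-lattice, so the Edgeworth expansion [19, XVI.4, Theorem 1] gives
$$P(D>0)=a+\frac{f_0d_0+o(1)}{\sqrt k}. \tag{11}$$

*Step 2: the strategy.* Fix $b<d_0+d_A-d_B$. Put
$$\psi(u,u')=\epsilon+(1-\epsilon)\,H(u,u')\,\frac{\varphi_{JS}(u')}{\varphi_S(u)},$$
where $H$ is a compactly supported Lipschitz cutoff with values in $[0,1]$. Then $\psi$ is bounded, Lipschitz and at least $\epsilon$. Gaussian convolution gives $\mathbb E\psi(u,u+N_{JS}-N_S)\le1$ for every $u$. By monotone convergence, we can choose $\epsilon>0$ and $H$ so that $g=\log\psi-b$ satisfies
$$f_0d_0+\mathbb E[f_{JS}\,g(N_S,N_{JS})]-f_0d_B>0. \tag{12}$$

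For typical $\mathbf S$, let $A$ play
$$x_{\mathbf j}=e^{-z-b}P(\mathbf j|\mathbf S)\,\psi\big(M_S(\mathbf S),M_{JS}(\mathbf j,\mathbf S)\big),$$
and otherwise let it play zero. Along any sequence of typical $\mathbf S$, the conditional law of $M_{JS}-M_S$ tends to that of $N_{JS}-N_S$. Since $\psi$ is bounded and Lipschitz, the cost is at most $e^{-z-b}(1+o(1))$, uniformly in $\mathbf S$.

Put $D'=D+g(M_S,M_{JS})$. Player $A$ takes $\mathbf J$ whenever $\mathbf S$ is typical and $D'>\log\eta$. Lemma 2, with $W_k=(M_S,M_{JS})$, gives
$$P(D'>0)=P(D>0)+\frac{\mathbb E[f_{JS}\,g(N_S,N_{JS})]+o(1)}{\sqrt k}. \tag{13}$$

*Step 3: the best reply.* Define the nondecreasing random function
$$G_k(u)=\sqrt k\,\big[P(D'\le u|\mathbf J,\mathbf T)-P(D'\le0|\mathbf J,\mathbf T)\big].$$
Given $(\mathbf J,\mathbf T)$, the variables $\eta$ and $D'$ are independent. Therefore
$$P(D'>\log\eta)=P(D'>0)-\mathbb EG_k(\log\eta)/\sqrt k. \tag{14}$$

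Write $\hat f_F=\varphi_F(M_F)$. We claim that for each $K>0$,
$$\mathbb E\sup_{|u|\le K}\big|G_k(u)-u\hat f_{JT}\big|\to0. \tag{15}$$
Consider the deviation of the empirical law of $(\mathbf J,\mathbf T)$ from its mean, multiplied by $\sqrt k$. Along any sequence of realizations for which this deviation converges, Lemma 2 applies to the conditional laws. It gives $G_k(u)-u\hat f_{JT}\to0$ for each $u$, and monotonicity makes this uniform on $[-K,K]$. By compactness, the convergence is uniform over realizations with bounded deviation. The deviation is tight, so the supremum in (15) tends to zero in probability. By (9) and the boundedness of $g$, the supremum is bounded on typical realizations. On the others it is $O(\sqrt k)$. This proves (15).

Let $\eta_K$ be $\eta$ clipped to $[e^{-K},e^K]$. Raising $\eta$ only raises $G_k(\log\eta)$. By (9) and (2), lowering it to $e^K$ costs at most
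$$C\,\mathbb E[1+\log\eta;\ \eta>e^K]+o(1)\le C(1+K)e^{-K}+o(1).$$
With (15), this gives
$$\mathbb EG_k(\log\eta)\le\mathbb E[\hat f_{JT}\log\eta_K]+C(1+K)e^{-K}+o(1),$$
uniformly over $B$'s strategies. The inequality $\log u\le u-1$ yields
$$\hat f_{JT}\log\eta_K\le\hat f_{JT}\log\frac{\hat f_{JT}}{\hat f_T}+\hat f_T\,\eta_K-\hat f_{JT}.$$
Since $\hat f_T$ is a function of $\mathbf T$, (2) gives $\mathbb E[\hat f_T\eta_K]\le(1+e^{-K})\mathbb E\hat f_T$. Both $\mathbb E\hat f_T$ and $\mathbb E\hat f_{JT}$ tend to $f_0$. The first term on the right is a continuous function of $(M_T,M_{JT})$ with at most quadratic growth, and these variables have bounded fourth moments. Its expectation therefore tends to $f_0d_B$. Letting $K\to\infty$, we obtain
$$\limsup_{k\to\infty}\ \sup_{\eta}\ \mathbb EG_k(\log\eta)\le f_0d_B. \tag{16}$$

By (11)–(14) and (16), player $A$ secures more than $a$ for large $k$. Hence $\log(1/\gamma_k(a))\ge z+b-o(1)$. Letting $b$ increase to $d_0+d_A-d_B$ completes the proof. ∎

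## VIII. Conclusion

In finite common-value Blotto and Lotto games, information converts into strength at the rate of one bit per doubling of the budget, on average over payoff levels and up to a logarithmic error. The information that counts is information about where the value lies. In large non-lattice product games, hard and expected budget constraints lead to the same required budget up to a factor $1+o(1)$.

These results do not describe exact equilibria of a general finite game. We also do not know whether the condition $P(j|t)\le1/3$ can be removed from Theorem 3.

## Appendix

*Proof of Theorem 3.* The derivative of the function maximized in $R(\gamma)$ has the sign of $1/\gamma-(2c'-c)$, where
$$2c'(\theta)-c(\theta)=1+\int_0^1(2r-1)e^{\theta r}\,dr .$$
This expression increases from $1$ to $\infty$ and equals $2$ at $\theta=2$. So there is a unique maximizer $\theta$, and $\theta\le2$ when $\gamma\ge1/2$. Fix this $\theta$ and write $c=c(\theta)$.

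*Part (a), Lotto.* Let $B$ play $y_j=P(j|T)\eta$, where $\eta=(e^{\theta V}-1)/c$ and $V$ is uniform on $[0,1]$. Then $\mathbb E\eta=1$. The distribution function $G$ of $\eta$ is continuous and satisfies $e^{\theta G(u)}\le1+cu$ for $u\ge0$. The share of $A$ is $\mathbb Ef$, where $f=G(x_J/P(J|T))$.

Let $Q$ be the law that keeps $(S,T,x)$ and redraws $J$ from $P(\cdot|T)$. The relative entropy of $P$ with respect to $Q$ is $I(J;S|T)$. Also $\mathbb E_Qe^{\theta f}\le1+c\,\mathbb E\sum_jx_j\le1+c\gamma$. The Gibbs variational inequality gives
$$\theta\,\mathbb Ef\le I(J;S|T)+\log\mathbb E_Qe^{\theta f}\le R(\gamma)+\log(1+c\gamma)=\theta/2 .$$

*Part (a), Blotto.* We use a theorem of Wang and Wang [21]. Laws with nonincreasing densities on supports $[0,b_i]$ and means $\mu_i$ can be coupled to have a constant sum if
$$\max_ib_i\le\sum_i\mu_i\le\sum_ib_i-\max_ib_i .$$
Consequently, such laws are the marginals of a Blotto strategy for $B$ whenever all $b_i\le1$ and $\sum_i\mu_i\le1$. To see this, add two uniform dummy variables, if needed, to bring the total mean to $1$, and note that $b_i\ge2\mu_i$.

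Fix $t$. The variable $\eta$ has a decreasing density, and its maximum is
$$\Big(\frac1\theta-\frac1{e^\theta-1}\Big)^{-1}.$$
This increases with $\theta$ and is less than $3$ at $\theta=2$. So if $\gamma\ge1/2$, the marginals $P(j|t)\eta$ are feasible as they stand.

If $\gamma<1/2$, then $A$ never places more than $1/2$ on a battlefield. Let $\tau(u)$ be the probability that $P(j|t)\eta>u$. It suffices to replace each $\tau$ by a continuous convex tail function that vanishes at $1$, is at least $\tau$ on $[0,1/2]$, and has no larger integral.

Only the case $\tau(1)>0$ needs work. By convexity, $\tau(1/2)\le\int_0^1\tau\le1/3$. Let $\lambda$ be the tangent line to $\tau$ at $1/2$, and let $\ell(u)=2\tau(1/2)(1-u)$.

- If $\lambda(1)\le0$, use $\tau$ on $[0,1/2]$ and $\lambda_+$ beyond. This function is convex and at most $\tau$.
- Otherwise use $\max(\tau,\ell)$ on $[0,1/2]$ and $\ell_+$ beyond. This function equals $1$ at $0$. Since $\ell$ is steeper than $\lambda$, the function equals $\ell$ near $1/2$ and is convex. On $[0,1]$ it is at most $\tau+\ell-\lambda$, and $\int_0^1(\ell-\lambda)=0$.

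The new marginals are feasible and serve $B$ at least as well, so the Lotto estimate applies.

*Part (b).* On $[0,1]$, consider the nonincreasing density
$$g(u)=\frac{\exp\big(\theta(1-u/\gamma)_+\big)}{1+\gamma c(\theta)}.$$
The first-order condition for $\theta$ says that $\int g(u)(1-u/\gamma)_+\,du=1/2$. Hence $\int g\log g=R(\gamma)$. Increase $\theta$ slightly, and then choose $\gamma'<\gamma$ close to $\gamma$, so that
$$\int g\log g<R',\qquad \int g(u)(1-u/\gamma')_+\,du>\tfrac12 .$$

Take the cyclic game with $r_i=\int_{(i-1)/m}^{i/m}g$. It has $P(j)=1/m$, and Jensen's inequality gives $I(J;S)=\sum_ir_i\log(mr_i)<R'$. As $m\to\infty$, its curve $\beta$ converges uniformly to the distribution function of $g$. So $\bar\beta(\gamma')>1/2$ for large $m$, and $\delta=\beta(\gamma')-\bar\beta(\gamma')$ stays bounded away from zero.

Let $A$ use (8) for the budget $\gamma'$, with $U$ replaced by the left endpoint of its cell. This strategy is deterministic and only raises the allocations. By telescoping, it costs at most $\gamma'+1/(m\delta)$, which is below $\gamma$ for large $m$. It secures $\bar\beta(\gamma')>1/2$ against every Lotto strategy, so $A$ wins under both rules. ∎
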